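# MAX VERTEX COVER AND MAXIMUM COVERAGE WITH AN UNKNOWN CONCAVE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum vertex cover* problem one selects $p$ vertices of a weighted graph so as to cover as much edge weight as possible. Pipage rounding attains the ratio $1-\delta$ when it is given a tractable concave relaxation within a factor $1-\delta$ of the multilinear objective. We ask what can be attained when such a concave function merely exists, that is, when $1-\delta$ is the correlation gap of the instance. We show that local search attains $1-(4+\epsilon)\delta$ in polynomial time. Under the planted clique hypothesis, no polynomial time algorithm attains $1-(4-\epsilon)\delta$ on all weighted graphs. For maximum coverage with edges of size at most $r$, where $r\ge2$ is fixed, both statements hold with $4$ replaced by $4\lfloor r^2/4\rfloor$. In the hard instances, $\delta$ is inverse polynomial in the input size.

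## 1. Introduction

An instance of the *maximum coverage* problem of *rank* $r$ consists of a hypergraph $(V,E)$ whose edges have at most $r$ vertices, nonnegative edge weights, and an integer $p$. One looks for $p$ vertices that meet edges of maximum total weight. For graphs this is the *maximum vertex cover* problem (MVC). Both problems are NP-hard.

Nemhauser, Wolsey and Fisher [14] proved the ratio $1-1/e$ for the greedy algorithm and the ratio $1/2$ for local search by swaps. Ageev and Sviridenko [1] introduced pipage rounding and obtained $1-(1-1/r)^r$. Their method maximizes a concave function $L$ and rounds the maximizer without decreasing the multilinear objective $F$. The ratio comes from an inequality

$$(1-\delta)L\le F\le L. \tag{1}$$

For MVC in general graphs, the best known ratio is about $0.929$. It is obtained by semidefinite programming [15, 12] and is matched numerically by a Unique Games hardness result [5].

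Better ratios are known for structured instances. Galluccio and Nobili [8] proved (1) with $\delta=1/(2q)$ when the edge weighting is a nonnegative combination of cliques of size at least $q$. Barman, Fawzi and Fermé [6] treated concave coverage functions, and Husić, Koh, Loho and Végh [10, Proposition 1.4] treated sums of $M^\natural$-concave functions. In all these results $L$ is computed from a decomposition of the objective. Other guarantees that depend on the instance use the curvature [19] or a given $M^\natural$-concave part of the objective [18].

The theorem of Galluccio and Nobili has an unusual feature. Its function $L$ is built from the clique cover, which is not visible in the input graph, while the existence of a concave $L$ satisfying (1) is a property of the graph alone. This suggests a question: *what ratio can be attained from the mere existence of $L$?* If $\delta$ is the smallest value allowed by (1), then $1-\delta$ is the *correlation gap* [2, 7] of the instance. So we are asking whether the correlation gap of an individual coverage instance is an attainable ratio. We have not found this question in the literature. Nearly concave functions have been studied in oracle models (see, e.g., [17]), but lower bounds of that kind do not apply to explicitly given graphs.

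In this paper we show that, under the planted clique hypothesis, the price of not knowing $L$ is exactly a factor

$$C_r=4\lfloor r^2/4\rfloor=\begin{cases}r^2&r\text{ even},\\ r^2-1&r\text{ odd}\end{cases}$$

in the loss. For fixed $r\ge2$ and $\epsilon>0$, swap local search attains $1-(C_r+\epsilon)\delta$ in polynomial time. This part is unconditional, and for graphs with $\delta\le0.017$ it improves on $0.929$ without any structural assumption. Under the hypothesis, no polynomial time algorithm attains $1-(C_r-\epsilon)\delta$ on all instances of rank $r$. Our hard instances have inverse polynomial $\delta$, so the lower bound concerns algorithms whose polynomial running time does not depend on $\delta$.

The constant $C_r$ comes from a variant of Markov's inequality for polynomials, proved by the classical use of Chebyshev nodes [16]. The lower bound hides a small optimal set among decoys, an idea of Nemhauser and Wolsey [13]. Planted cliques have been used before to prove inapproximability, for instance in [3]. The main work here is to bound the correlation gap of the resulting instance on the whole cube.

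## 2. The pipage loss

Let $f(S)$ be the weight of the edges that meet $S\subseteq V$. Put $N=|V|$, assume $1\le p<N$, and let $OPT=\max_{|S|=p}f(S)$. For $x\in[0,1]^V$ define

$$F(x)=\sum_{e\in E}w_e\Big(1-\prod_{i\in e}(1-x_i)\Big),\qquad f^+(x)=\max \mathbb E f(X),$$

where the maximum is over all random sets $X$ with $\Pr[i\in X]=x_i$ for every $i$. Let $\mathcal P=\{x\in[0,1]^V:\sum_i x_i=p\}$. Pipage rounding [1] turns any $x\in\mathcal P$, in polynomial time, into a $p$-set $S$ with $f(S)\ge F(x)$. In particular, $F\le OPT$ on $\mathcal P$.

The *pipage loss* $\delta$ of the instance is the least number such that (1) holds on $[0,1]^V$ for some concave $L$. The function $f^+$ is concave and is at least $F$. By Jensen's inequality, every concave $L\ge F$ satisfies $L\ge f^+$. Hence $\delta$ is the least number such that $F\ge(1-\delta)f^+$.

A small loss does not require large cliques. Suppose that a graph has weight matrix $W$ and weighted degrees $d_i$, and that $W+\lambda\,\mathrm{Diag}(d)$ is positive semidefinite. Then

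$$\mathbb Ef(X)-F(x)=-\sum_{ij\in E}w_{ij}\,\mathrm{Cov}(X_i,X_j)\le\frac\lambda2\sum_i d_ix_i(1-x_i)\le\frac\lambda2F(x).$$

So $\delta\le\lambda/2$, which is small for many triangle-free expanders.

For the graphs of [8], the ignorance of the cover costs nothing, because the standard semidefinite relaxation (cf. [9]) can take the place of $L$.

**Proposition 2.1.** *Suppose that the edge weighting of a graph is a nonnegative combination of cliques of size at least $\bar q\ge2$. For every fixed $\epsilon>0$, the ratio $1-1/(2\bar q)-\epsilon$ can be attained in polynomial time without knowing the cliques.*

*Proof.* Maximize $\sum_{ij\in E} w_{ij}(x_i+x_j-Y_{ij})$ subject to $x\in\mathcal P$, $Y\succeq xx^T$, $Y_{ii}=x_i$ and $Y_{ij}\ge0$. Then apply pipage rounding to $x$.

Let $Q$ be a clique of the cover, of size $q$, and put $s=\sum_{i\in Q}x_i$. The constraints give $2\sum_{ij\in Q}Y_{ij}\ge\max\{0,s^2-s\}$. Thus, per unit of weight, $Q$ contributes at most $\min\{(q-1)s,\ s(2q-1-s)/2\}$ to the relaxation. By the Cauchy–Schwarz inequality it contributes at least $(q-1)s(2q-s)/(2q)$ to $F(x)$. The quotient of the second bound by the first decreases on $(0,1]$, increases on $[1,q]$, and equals $1-1/(2q)$ at $s=1$. The term $\epsilon$ accounts for the accuracy to which the relaxation is solved. ∎

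From now on we assume nothing about the instance except its rank.

## 3. Local search

Let $T_r$ be the Chebyshev polynomial, so that $T_r(\cos\theta)=\cos r\theta$, and put

$$P_r(t)=r^2t-\frac{1-T_r(1-2t)}2 .$$

For example, $P_2(t)=4t^2$ and $P_3(t)=24t^2-16t^3$. Since $T_r'(1)=r^2$, we have

$$P_r(0)=P_r'(0)=0,\qquad P_r(1)=C_r,\qquad r^2t-1\le P_r(t)\le r^2t\quad(0\le t\le1). \tag{2}$$

This polynomial is extremal for the following inequality.

**Lemma 3.1.** *Let $\phi$ be a polynomial of degree at most $r$ such that*
$$\Big(1-\frac st\Big)\phi(0)+\frac st\,\phi(t)\le\phi(s)+\eta\qquad\text{for all }0<s<t\le1 .$$
*Then $\phi(1)-\phi(0)\le\phi'(0)+C_r\eta$.*

*Proof.* The polynomial $g(t)=(\phi(t)-\phi(0))/t$ has degree at most $r-1$. The hypothesis says that $g(t)-g(s)\le\eta/s$, and we must bound $g(1)-g(0)$.

Put $t_j=\sin^2(j\pi/2r)$. The function $\theta\mapsto g(\sin^2(\theta/2))$ is an even trigonometric polynomial of degree less than $r$. Since $\sum_{j=0}^{2r-1}(-1)^je^{\mathrm i\ell j\pi/r}=0$ for $|\ell|<r$, we obtain

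$$g(0)+2\sum_{j=1}^{r-1}(-1)^jg(t_j)+(-1)^rg(1)=0 .$$

For either parity of $r$, this can be written as

$$g(1)-g(0)=2\sum_{i=1}^{\lfloor r/2\rfloor}\big(g(t_{2i})-g(t_{2i-1})\big). \tag{3}$$

Hence $g(1)-g(0)\le2\eta\sum_i1/t_{2i-1}$.

To evaluate this sum, apply (3) to $\phi=P_r$. In that case $g(0)=0$, $g(1)=C_r$, $g(t_{2i})=r^2$ and $g(t_{2i-1})=r^2-1/t_{2i-1}$. Therefore $2\sum_i1/t_{2i-1}=C_r$. ∎

Let $w'$ be the total weight of the edges with at least two vertices. The algorithm starts from a $p$-set that covers the largest weight of one-vertex edges. It then exchanges one chosen vertex for one unchosen vertex, as long as some exchange increases $f$ by more than $\epsilon w'N^{-r-2}$.

**Theorem 3.2.** *On an instance of rank $r$ and pipage loss $\delta$, the algorithm makes at most $N^{r+2}/\epsilon$ swaps and returns a set $S$ with*
$$f(S)\ge\big(1-(C_r+\epsilon)\delta\big)\,OPT .$$

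*Proof.* The initial set has value at least $OPT-w'$, which bounds the number of swaps.

We first compare the stopping threshold with $\delta$. Let $X$ be a uniformly random $p$-set, so that $x_i=p/N$. An edge of size $j\ge2$ is missed by $X$ with probability at most $(1-\frac pN)^{j-1}(1-\frac p{N-1})$. This is smaller than $(1-\frac pN)^j$ by at least $N^{-r-1}$. Hence

$$\delta\,OPT\ge\delta\,\mathbb Ef(X)\ge\mathbb Ef(X)-F(x)\ge w'N^{-r-1}. \tag{4}$$

Let $S^*$ be an optimal $p$-set and put $\phi(t)=F((1-t)\mathbf 1_S+t\mathbf 1_{S^*})$, a polynomial of degree at most $r$. Pair each $j\in S^*\setminus S$ with a distinct $i\in S\setminus S^*$. For each pair, submodularity gives

$$\partial_jF(\mathbf 1_S)-\partial_iF(\mathbf 1_S)=\big(f(S+j)-f(S)\big)-\big(f(S)-f(S-i)\big)\le f(S-i+j)-f(S).$$

Summing over the pairs and using (4), we get $\phi'(0)\le\epsilon\delta\,OPT$.

Now let $0<s<t\le1$ and $c=(1-s/t)\phi(0)+(s/t)\phi(t)$. By (1) and the concavity of $L$, we have $\phi(s)\ge(1-\delta)c$. Moreover $c\le OPT$, because the segment lies in $\mathcal P$. So Lemma 3.1 applies with $\eta=\delta\,OPT$, and it yields $OPT-f(S)\le(C_r+\epsilon)\delta\,OPT$. ∎

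## 4. Polynomials as coverage functions

In this section we turn a polynomial of degree at most $r$ into an instance of rank $r$, while keeping control of the pipage loss.

The rank $r\ge2$ is fixed, and $n$ is a parameter tending to infinity. We write *poly* for any quantity bounded by a fixed power of $n$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the points and distributions considered.

The data of the construction are the following:

- variables $z_1,\dots,z_d$, with $d\le$ poly, and positive rational *masses* $\mu_i\le$ poly; we put $m(z)=\sum_i\mu_iz_i$ and assume that $m^*=m(\mathbf 1)\ge n$;
- a positive integer $M_0\le$ poly such that all $M_0\mu_i$ are integers;
- a positive integer $b=o(n)$, the *budget*;
- a polynomial $R(z)$ of degree at most $r$, with rational coefficients of absolute value at most poly;
- a number $\Lambda\le$ poly.

For a random point $Z\in[0,1]^d$ with mean $z$, and a function $g$, we write

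$$\Delta=Z-z,\qquad m=m(z),\qquad \nu=\mathbb E\,m(\Delta)^2,\qquad J(g)=\mathbb E\,g(Z)-g(z).$$

The functional $J$ is linear, and it is nonpositive on concave functions. We shall need the following property of $R$:

(∗) *for every random point $Z\in[0,1]^d$, we have $J(R)\le\min\{1,m/b\}+o(m/b)+\Lambda\nu$.*

**Lemma 4.1.** *From these data one can construct in polynomial time an instance of rank $r$, which is a weighted graph if $r=2$. Its vertices form classes $V_i$ of size $M\mu_i$, where $M$ is a multiple of $M_0$, and $p=Mb$. Let $z(S)$ be the vector with entries $|S\cap V_i|/|V_i|$. Then:*

*(a) there is a number $c$ such that $f(S)=c+R(z(S))+o(1)$ for all $p$-sets $S$;*

*(b) if (∗) holds, then $\delta\cdot OPT\le1+o(1)$.*

*Proof.* Put $\bar z=\mathbf 1-z$ and write $R(z)=\sum_{j=0}^rR_j(\bar z)$, where $R_j$ is homogeneous of degree $j$. For a number $\Gamma\ge1$ to be chosen, define

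$$A_2(\bar z)=\Gamma m(\bar z)^2-R_2(\bar z)-\frac{R_1(\bar z)\,m(\bar z)}{m^*-b},\qquad A_j(\bar z)=\Gamma m(\bar z)^j-R_j(\bar z)\quad(3\le j\le r).$$

Let $G(z)=\sum_{j=2}^r\big(A_j(\mathbf 1)-A_j(\bar z)\big)$. Then

$$G(z)=\text{const}+R(z)+\frac{R_1(\bar z)(b-m(z))}{m^*-b}+\Gamma h(m(z)),\qquad h(m)=\sum_{j=2}^r\big((m^*)^j-(m^*-m)^j\big). \tag{5}$$

Write $A_j(\bar z)=\sum\alpha_{i_1\dots i_j}\prod_{\ell=1}^j\mu_{i_\ell}\bar z_{i_\ell}$, where the sum is over all $j$-tuples of indices. The coefficients $\alpha$ can be taken within poly of $\Gamma$, with a bound independent of $\Gamma$. If $\Gamma$ is a large enough power of $n$, they all lie in $(1\pm1/n)\Gamma$.

For $2\le j\le r$, give each tuple in $V_{i_1}\times\dots\times V_{i_j}$ the weight $\alpha_{i_1\dots i_j}/M^j$. The edges of the instance are the tuples with distinct entries. Parallel edges are merged by adding their weights.

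Let $x\in[0,1]^V$ have class averages $z$, and put $m=m(z)$. Then $G(z)$ is the weighted sum of $1-\prod_\ell(1-x_{a_\ell})$ over all tuples $(a_1,\dots,a_j)$, and $F(x)$ is the same sum over the tuples with distinct entries. Each term lies between $0$ and $\sum_\ell x_{a_\ell}$. Over the $j$-tuples with a repeated entry, these upper bounds add up to $O\big((Mm^*)^{j-2}Mm\big)$. So, once $\Gamma$ is fixed, we can choose $M\le$ poly such that

$$0\le G(z)-F(x)\le m/n. \tag{6}$$

Since $b=o(n)$, statement (a) follows from (5) and (6).

To prove (b), let $X$ be a random set with marginals $x$, and put $Z=z(X)$. We have $J(h\circ m)\le-\nu$. Also $\mathbb E\|\Delta\|_2^2\le\sum_iz_i\le\text{poly}\cdot m$. Thus the third term of (5) contributes to $J(G)$ at most

$$\text{poly}\cdot\mathbb E\big[|m(\Delta)|\,\|\Delta\|_2\big]\le m/n+\text{poly}\cdot\nu,$$

with factors independent of $\Gamma$. Take $\Gamma$ larger than the last factor plus $\Lambda$. Then (6) and (∗) give

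$$\mathbb Ef(X)-F(x)\le J(G)+m/n\le\min\{1,m/b\}+o(m/b). \tag{7}$$

Because the coefficients $\alpha$ lie in $(1\pm1/n)\Gamma$, the expansion over tuples and (6) give $F(x)=(1+o(1))\Gamma h(m)$. In particular, $OPT=(1+o(1))\Gamma h(b)$.

The function $h$ is concave and increasing on $[0,m^*]$, with $h(0)=0$, so $h(m)/h(b)\ge\min\{1,m/b\}$. Its $j$-th term lies between $(m^*)^{j-1}m$ and $j(m^*)^{j-1}m$, so also $h(m)/h(b)\ge m/(rb)$. The right side of (7) is therefore at most $(1+o(1))F(x)/OPT$. Hence $f^+-F\le(1+o(1))f^+/OPT$, which is (b). ∎

## 5. Planted cliques

Let $k=\lfloor n^{0.49}\rfloor$. In the *null* model we are given the random graph $G(n,1/2)$, and we put $\Omega=\emptyset$. In the *planted* model, a uniformly random $k$-set $\Omega$ of this graph is made into a clique. We use the following case of the standard hypothesis (see [11, 4]).

**Planted clique hypothesis.** *No randomized polynomial time algorithm distinguishes the two models with error probability $o(1)$.*

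Let $B$ be the $n\times n$ matrix with zero diagonal, entry $1$ for adjacent pairs and entry $-1$ for nonadjacent pairs. Put $B'=B-\mathbf 1_\Omega\mathbf 1_\Omega^T$. For $u\in[0,1]^n$, let $a(u)=\frac1k\sum_{i\in\Omega}u_i$.

A reduction cannot evaluate $a(u)$. For $j\ge2$, however, it can imitate $a(u)^j$ by the signed star count

$$\sigma_j(u)=k^{-j}\sum_{i=1}^nu_i\,(Bu)_i^{\,j-1}.$$

By (2), the polynomial $P_r$ has no constant or linear term. Write $P_r(t)=\sum_{j=2}^r\pi_jt^j$ and define $\Phi=\sum_{j=2}^r\pi_j\sigma_j$, a polynomial of degree at most $r$. Let $s_r=2n^{0.54}$ if $r\le3$, and $s_r=2k$ if $r\ge4$.

**Lemma 5.1.** *In both models, the following hold with probability $1-o(1)$:*

*(i) the operator norm satisfies $\|B\|=O(\sqrt{n\log n})$;*

*(ii) $|y^TB'y'|=O(s^{3/2}\sqrt{\log n})$ for all $s\ge1$ and all $y,y'\in[-1,1]^n$ with $\|y\|_1,\|y'\|_1\le s$;*

*(iii) $\Phi(u)=P_r(a(u))+o(1)$ for all $u\in[0,1]^n$ with $\|u\|_1\le s_r$.*

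*Proof.* Consider a symmetric matrix of order $\ell$ whose entries on and above the diagonal are independent, have mean zero and lie in $[-1,1]$. Its norm is $O(\sqrt\ell+\tau)$ with probability at least $1-4e^{-\tau^2}$ [20, Corollary 4.4.8]. Given $\Omega$, the matrix $B'$ is of this kind, apart from a diagonal of norm at most $1$.

Take $\tau^2=3\ell\log n$ and apply a union bound. With probability $1-o(1)$, for every $\ell$, all principal submatrices of $B'$ of order $\ell$ have norm $O(\sqrt{\ell\log n})$. This gives (i). It also gives (ii), since $y$ and $y'$ are convex combinations of $\{0,\pm1\}$-vectors with at most $\lceil s\rceil$ nonzero entries.

For (iii), write $(Bu)_i/k=a(u)\mathbf 1_\Omega(i)+(B'u)_i/k$. Both $(Bu)_i/k$ and $a(u)$ are at most $s_r/k$ in absolute value. By the mean value theorem and (ii),

$$|\sigma_j(u)-a(u)^j|\le(j-1)\Big(\frac{s_r}k\Big)^{j-2}\frac1{k^2}\sum_iu_i|(B'u)_i|=O\Big(\Big(\frac{s_r}k\Big)^{j-1/2}\sqrt{\frac{\log n}k}\Big).$$

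By the choice of $s_r$, this is $o(1)$ for $2\le j\le r$. ∎

By (2) and (iii), on points of small mass $\Phi$ is within $1+o(1)$ of the linear function $r^2a(u)$. Property (∗) concerns the whole cube, so we subtract some penalties from $\Phi$.

Let $K\le$ poly bound the norm of the Hessian of $\Phi$ on $[0,1]^n$, for every $B$. Let $n'$ be the power of two in $[n,2n)$. Form a matrix $H$ by taking $n$ columns of a Hadamard matrix of order $n'$ and multiplying them by independent random signs. Thus $\|Hy\|_2=\sqrt{n'}\,\|y\|_2$ for all $y$. Put

$$D=\lceil\sqrt k\log n\rceil,\qquad M_0=2Dn',\qquad \rho(u,v)=Hu-D(2v-\mathbf 1)\quad(v\in[0,1]^{n'}).$$

The variables $u_1,\dots,u_n$ always have mass $1$. The remaining data depend on $r$.

- **$r=2$.** Add variables $v_1,\dots,v_{n'}$ of mass $1/n'$ each, and a slack variable $v_0$ of mass $1$. Put $b=k+1$ and
$$R=\Phi-\|\rho\|_2^2 .$$
- **$r=3$.** Add the same variables, and a variable $t$ of mass $k\lceil\log n\rceil$. Put $b=k\lceil\log n\rceil+k+1$ and
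$$R=\Phi-\|\rho\|_2^2-nK(1-t)\|u\|_2^2-K'(1-t)^2 .$$
- **$r\ge4$.** Add no variables. Put $b=k$ and
$$R=\Phi-nK\,(m(u)-k)^2\,\|u\|_2^2 .$$

In each case $R$ has degree at most $r$, satisfies $R\le\Phi$ on the cube, and can be computed without knowing $\Omega$.

**Lemma 5.2.** *If $K'$ and $\Lambda$ are large enough fixed powers of $n$, then $R$ satisfies (∗) whenever (i)–(iii) hold.*

*Proof.* Let $U$ be the $u$-part of $Z$, let $u$ be its mean, and put $y=U-u$ and $Y=\mathbb E\|y\|_2^2$. Then $Y\le\|u\|_1\le m$, and Taylor's theorem gives

$$J(\Phi)\le KY. \tag{8}$$

We establish three more estimates and then combine them.

*Moderate mass.* Suppose that $m\le s_r-1$. If $|m(\Delta)|\le1$, then $\|U\|_1\le s_r$, so (iii) and (2) give $\Phi(U)\le r^2a(U)+o(1)$. Otherwise $\Phi(U)\le\text{poly}\cdot m(\Delta)^2$. We also have $\Phi(u)\ge r^2a(u)-1-o(1)$ and $\mathbb E\,a(U)=a(u)$. Hence

$$J(\Phi)\le1+o(1)+\text{poly}\cdot\nu\qquad\text{if }m\le s_r-1. \tag{9}$$

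*Large mass, $r\le3$.* Direct expansion gives

$$k^2J(\sigma_2)=\mathbb E\,y^TBy,\qquad k^3J(\sigma_3)=\mathbb E\sum_i\big(U_i(By)_i^2+2y_i(Bu)_i(By)_i\big).$$

Use (i), the bounds $|U_i|,|y_i|\le1$, and the bounds $Y,\|u\|_2^2\le m$. They yield $J(\Phi)\le\gamma\sqrt{mY}$ with $\gamma=O(n\log n/k^3)$.

Let $\Delta_v$ be the $v$-part of $\Delta$, and put $\Pi=J(\|\rho\|_2^2)=\mathbb E\|Hy-2D\Delta_v\|_2^2$. Since $\|\Delta_v\|_2\le\sqrt{n'}$, the triangle inequality gives $\sqrt Y\le2D+\sqrt{\Pi/n}$. Therefore

$$J(\Phi)-\Pi\le2\gamma D\sqrt m+\gamma\sqrt{m\Pi/n}-\Pi\le2\gamma D\sqrt m+\frac{\gamma^2m}{4n}.$$

Here $\gamma=o(1)$ and $\gamma Db=O(n^{0.265}\log^3n)=o(n^{0.27})$. Hence

$$J(\Phi-\|\rho\|_2^2)\le o(m/b)\qquad\text{if }m\ge n^{0.54}. \tag{10}$$

*The product penalty, $r\ge3$.* If $r=3$, let $\psi=1-t$ and let $\lambda$ be the linear form $t$. If $r\ge4$, let $\psi=(m(\cdot)-k)^2$ and let $\lambda$ be the linear form $m(\cdot)$. We have

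$$J(\psi\|u\|_2^2)=\psi(z)Y+\|u\|_2^2\,J(\psi)+\mathbb E\big[(\psi(Z)-\psi(z))(\|U\|_2^2-\|u\|_2^2)\big].$$

The middle term is nonnegative, because $\psi$ is convex. The product in the last term is at most $\text{poly}\cdot|\lambda(\Delta)|\,\|y\|_2$ in absolute value. Using $Y\le m$, we obtain

$$J(-nK\psi\|u\|_2^2)\le-nK\psi(z)Y+m/n+\text{poly}\cdot\mathbb E\lambda(\Delta)^2. \tag{11}$$

For $r\ge4$ the last term is $\text{poly}\cdot\nu$. For $r=3$ it is cancelled by $J(-K'(1-t)^2)=-K'\,\mathbb E\lambda(\Delta)^2$, once $K'$ is large enough.

*The case $r\ge3$.* Recall that $m/n=o(m/b)$ and that $J(-\|\rho\|_2^2)\le0$. If $\psi(z)\ge1/n$, then (8) and (11) give (∗).

If $\psi(z)<1/n$, then $m\ge(1-o(1))b$, and so $1+o(1)\le\min\{1,m/b\}+o(m/b)$. For $r\ge4$ we also have $m\le k+1$, and (∗) follows from (9) and (11). For $r=3$ it follows from (11) together with (9) or (10).

*The case $r=2$.* If $m\ge b$, then (9) or (10) gives (∗). Suppose that $m<b=k+1$. Then

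$$J(R)\le J(\Phi)=4\,\mathrm{Var}\,a(U)+\frac4{k^2}\,\mathbb E\,y^TB'y .$$

If $|m(\Delta)|\le1$, then $\|y\|_1\le3k$ and $|y^TB'y|=O(\sqrt{k\log n})\,\|y\|_1$. This follows from (ii) when $\|y\|_1\ge1$, and from $|y^TB'y|\le\|y\|_1^2$ otherwise. If $|m(\Delta)|>1$, then $|y^TB'y|\le n^2m(\Delta)^2$. Since $\mathbb E\|y\|_1\le2m$, the second term is at most $o(m/b)+\text{poly}\cdot\nu$.

For the first term, write $a(U)=a'+a''$ with $a'=\min\{a(U),m/k\}$. Then $\mathrm{Var}\,a'\le(m/k)^2/4$. Also $0\le a''\le|m(\Delta)|/k$, because $ka(U)\le m(Z)$. Consequently

$$4\,\mathrm{Var}\,a(U)\le(1+1/n)(m/k)^2+4(1+n)\nu/k^2\le(1+o(1))\,m/b+\text{poly}\cdot\nu .$$

This proves (∗) in the last case. ∎

Our main theorem now follows.

**Theorem 5.3.** *Fix $r\ge2$ and $0<\epsilon<1$. For a maximum coverage instance of rank $r$, let $\delta$ denote its pipage loss.*

*(a) A deterministic polynomial time algorithm attains the ratio $1-(C_r+\epsilon)\delta$ on every such instance.*

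*(b) Under the planted clique hypothesis, no randomized polynomial time algorithm attains the ratio $1-(C_r-\epsilon)\delta$, with probability at least $1/2$, on every such instance. For $r=2$ this holds already for MVC in weighted graphs.*

*Proof.* Part (a) is Theorem 3.2. For (b), suppose that such an algorithm exists. Given a graph drawn from one of the two models, construct $R$ and then the instance of Lemma 4.1. Run the algorithm $n$ times, keep the best output, and enlarge it to a $p$-set $S$ if necessary. Let $u$ be the $u$-part of $z(S)$. Answer "planted" if $\Phi(u)\ge\epsilon/2$.

In the null model, $\|u\|_1\le b\le s_r$ and $a(u)=0$. By Lemma 5.1(iii), we have $\Phi(u)=o(1)$ with probability $1-o(1)$.

In the planted model, Hoeffding's inequality gives $\|H\mathbf 1_\Omega\|_\infty\le D$ with probability $1-o(1)$. Assume this and (i)–(iii). Define a point $z^\circ$ by

$$u=\mathbf 1_\Omega,\qquad v=\frac12\Big(\mathbf 1+\frac{H\mathbf 1_\Omega}D\Big),\qquad v_0=1-\frac1{n'}\sum_{j=1}^{n'}v_j,\qquad t=1,$$

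omitting the variables that are not present. This point lies in the cube and has mass $b$. Since $M$ is a multiple of $2Dn'$, it equals $z(S^\circ)$ for some $p$-set $S^\circ$. All the penalties vanish at $z^\circ$, so $R(z^\circ)=P_r(1)+o(1)$. Lemma 4.1(a) then gives $OPT\ge c+C_r-o(1)$.

By Lemmas 5.2 and 4.1(b), we have $\delta\cdot OPT\le1+o(1)$. Thus, with probability at least $1-2^{-n}$,

$$f(S)\ge OPT-(C_r-\epsilon)\,\delta\cdot OPT\ge c+\epsilon-o(1).$$

Lemma 4.1(a) now shows that the vector $u$ obtained from $S$ satisfies $\Phi(u)\ge R(z(S))\ge\epsilon-o(1)$. The test therefore errs with probability $o(1)$ in both models, contrary to the hypothesis. ∎

The factor $C_r$ equals $4$ for graphs, $8$ for rank three and $16$ for rank four. We do not know whether it can be lowered when $\delta$ is a small constant and the exponent of the running time may depend on $\delta$.
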